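# Optimal Constraint Violation on Every Interval in Projection-Free Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial time-varying constraints when the fixed feasible set is available only through a linear optimization oracle (LOO). With $T$ oracle calls in $T$ rounds, Garber and Kretzu (2024) obtained $\tilde O(T^{3/4})$ regret and $O(T^{7/8})$ constraint violation on every interval. We improve these bounds to $O(T^{3/4})$ and $O(T^{13/16})$, using first-order feedback and one LOO call per round. We prove that the exponent $13/16$ is optimal among dimension-free guarantees, even for randomized algorithms. More generally, with $T$ calls and regret of order $\rho\ge T^{3/4}$ on every interval, the optimal violation is $\Theta(T/\rho^{1/4})$. Our algorithm also improves the best known bounds for the entire sequence. The violation drops from $O(T^{3/4}\log T)$ to $O(T^{3/4}\log^{1/4}T)$ for convex losses, and from $O(T^{5/6})$ to $O(T^{3/4})$ for strongly convex losses. Both rates are optimal.

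## 1 Introduction

In online convex optimization (OCO) with time-varying constraints, a learner picks a point $x_t$ from a compact convex set $\mathcal K\subset\mathbb R^n$ in each round $t\in[T]$. A convex loss $f_t$ and a convex soft constraint $g_t(x)\le0$ are then revealed. Membership in $\mathcal K$ is mandatory. The soft constraints may be violated, and the violation $g_t^+(x_t)=\max\{g_t(x_t),0\}$ is recorded.

For an interval $I\subseteq[T]$, let $\widehat{\mathcal K}_I=\{x\in\mathcal K: g_t(x)\le 0\ \ \forall t\in I\}$. We call $I$ *feasible* if this set is nonempty. Performance on a feasible interval is measured by

$$
\mathrm{Reg}(I)=\sum_{t\in I}f_t(x_t)-\min_{u\in\widehat{\mathcal K}_I}\sum_{t\in I}f_t(u),
\qquad
\mathrm{Viol}(I)=\sum_{t\in I}g_t^+(x_t).
$$

Guarantees that hold on all feasible intervals are called *adaptive*, following Hazan and Seshadhri (2009). They remain informative when no single point satisfies all $T$ constraints.

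On sets such as flow polytopes or bounded-trace semidefinite matrices, projection is far more expensive than linear optimization. This motivates algorithms that access $\mathcal K$ only through a LOO (Hazan and Kale, 2012). The main theorem of Garber and Kretzu (2024) gives such an algorithm with $T$ LOO calls and adaptive bounds $O(T^{3/4}\sqrt{\log T})$ on regret and $O(T^{7/8})$ on violation. It needs to minimize auxiliary objectives that contain the functions $g_t$ themselves.

Later work reduced the violation for the single interval $I=[T]$. Building on the Lyapunov technique of Sinha and Vaze (2024), Wang, Wan and Zhang (2025) obtained regret $O(T^{3/4})$ and violation $O(T^{3/4}\log T)$; see also Sarkar et al. (2025). For strongly convex losses, Wang et al. obtained $O(T^{2/3})$ and $O(T^{5/6})$. The regret rate $T^{3/4}$ for convex losses is now known to be optimal with $T$ calls in high dimension (M. Sinha, 2026; Weibel et al., 2026; Aggarwal, 2026).

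To our knowledge, $T^{7/8}$ has remained the best adaptive violation bound. One might expect that it too can be lowered to $\tilde O(T^{3/4})$. We show that the correct rate lies strictly between the two.

### 1.1 Contributions (informally stated)

**I.** A first-order algorithm with one LOO call and $O(n)$ further operations per round has regret $O(T^{3/4})$ and violation $O(T^{13/16})$ on every feasible interval. With $b$ calls per round, it achieves regret $O(\rho)$ and violation $O(T/(b\rho)^{1/4})$ whenever $\max\{b,T^{3/4}b^{-1/4}\}\le\rho\le T$. See Section 3.

**II.** In high dimension, every algorithm with $bT$ calls in total and expected adaptive regret $\rho$ suffers expected violation $\Omega(T/(b\rho)^{1/4})$. This holds for linear losses and constraints that are fixed in advance and have a common feasible point. See Section 4.

**III.** With other step sizes, the same algorithm attains the optimal violation for the entire sequence, for both convex and strongly convex losses. See Section 5.

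The table compares (regret, violation) bounds with $T$ LOO calls.

| Setting | Previous best | This paper |
|---|---|---|
| Every interval | $T^{3/4}\sqrt{\log T},\ \ T^{7/8}$ | $T^{3/4},\ \ T^{13/16}$ |
| Entire sequence | $T^{3/4},\ \ T^{3/4}\log T$ | $T^{3/4},\ \ T^{3/4}\log^{1/4}T$ |
| Entire sequence, strongly convex | $T^{2/3},\ \ T^{5/6}$ | $T^{2/3},\ \ T^{3/4}$ |

Throughout, optimality refers to bounds that do not depend on the dimension.

## 2 Preliminaries

### 2.1 Assumptions and notation

We use the assumptions of Garber and Kretzu (2024). With $\mathcal B$ denoting the Euclidean unit ball, $0\in\mathcal K\subseteq R\mathcal B$. On $R\mathcal B$, the functions $f_t$ and $g_t$ are convex, with subgradient norms at most $G_f$ and $G_g$ respectively. A LOO maps a vector $q$ to a minimizer of $\langle q,\cdot\rangle$ over $\mathcal K$.

Our algorithms and upper-bound proofs use *normalized units*, in which $R=1/2$ and $G_f=G_g=1$. To obtain them, replace $\mathcal K$ by $\mathcal K/(2R)$, $f_t$ by $f_t(2R\,\cdot)/(2RG_f)$, and $g_t$ by $g_t(2R\,\cdot)/(2RG_g)$. Returning to the original units multiplies regret by $2RG_f$ and violation by $2RG_g$. In normalized units, if $x,u\in\mathcal K$ and $g_t(u)\le0$, then

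$$
|f_t(x)-f_t(u)|\le1,\qquad g_t^+(x)\le 1. \tag{1}
$$

### 2.2 Progress from a single linear optimization step

Like the approximately-feasible projections of Garber and Kretzu (2022, 2023), our method keeps a feasible point $x$ and a possibly infeasible point $y$. We also use their dichotomy: a Frank–Wolfe step either brings $x$ closer to $y$, or certifies that $y$ can be pulled towards $\mathcal K$. Rather than iterating to a prescribed accuracy, we measure the effect of each call with the potential

$$
\Psi_u(x,y)=\tfrac12\|y-u\|^2+\tfrac12\|y-x\|^2 .
$$

> **Algorithm 1: One-Call Correction**
>
> **Data:** $x\in\mathcal K$, $y\in\frac12\mathcal B$.
>
> 1. Call the LOO to get $v\in\arg\min_{w\in\mathcal K}\langle x-y,w\rangle$, and set $\gamma=\langle y-x,v-x\rangle$.
> 2. If $\gamma\ge\frac34\|y-x\|^2$, return $(x+\gamma(v-x),\,y)$. Otherwise return $(x,x)$.

**Lemma 2.1.** *The output $(x',y')$ of Algorithm 1 lies in $\mathcal K\times\frac12\mathcal B$ and satisfies $\|y'-x'\|\le\|y-x\|$. For every $u\in\mathcal K$,*

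$$
\Psi_u(x',y')\le\Psi_u(x,y)-\tfrac14\|y-x\|^4 .
$$

*Proof.* Let $r=\|y-x\|\le1$. We have $\gamma=\max_{w\in\mathcal K}\langle y-x,w-x\rangle\in[0,1]$, so the output lies in the stated set.

Suppose $\gamma\ge\frac34r^2$. Since $\|v-x\|\le1$,

$$
\|y-x'\|^2=r^2-2\gamma^2+\gamma^2\|v-x\|^2\le r^2-\gamma^2 .
$$

The potential therefore drops by at least $\gamma^2/2\ge 9r^4/32\ge r^4/4$.

Otherwise $x'=y'=x$, and

$$
\Psi_u(x,y)-\Psi_u(x,x)=r^2-\langle y-x,u-x\rangle\ge r^2-\gamma\ge r^2/4\ge r^4/4. \qquad\blacksquare
$$

## 3 Quartic-Penalty Algorithm with Adaptive Guarantees

In each round, Algorithm 2 takes a subgradient step on the loss and the constraint, and then applies Algorithm 1 a fixed number of times. Its key feature is that the constraint multiplier is *cubic* in the current violation, which amounts to a quartic penalty.

Multipliers linear in the violation were used by Yuan and Lamperski (2018), and in the Polyak steps of Hutchinson and Alizadeh (2025). They suit projected methods, where a step of length $\lambda$ costs $\lambda^2$ in the analysis. With one LOO call the cost turns out to be $\lambda^{4/3}$. A violation $\nu$ yields progress $\lambda\nu$, and balancing the two gives $\lambda\asymp\nu^3$.

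> **Algorithm 2: LOO-based Quartic-Penalty Method**
>
> **Data:** an integer $b\ge1$ and step sizes $\eta_t>0$. Set $x_1=y_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. Play $x_t$. Observe $\nu_t=g_t^+(x_t)$, $\nabla f_t\in\partial f_t(x_t)$ and $\nabla g_t\in\partial g_t(x_t)$.
> 2. Set $\lambda_t=\min\{b(\nu_t/8)^3,\ \nu_t/16\}$.
> 3. Let $z_t$ be the projection of $y_t-\eta_t\nabla f_t-\lambda_t\nabla g_t$ onto the ball $\frac12\mathcal B$.
> 4. Starting from $(x_t,z_t)$, apply Algorithm 1 $b$ times in succession to get $(x_{t+1},y_{t+1})$.

**Theorem 3.1.** *Run Algorithm 2 with $b=1$ and $\eta_t=T^{-3/4}$, so that it makes one LOO call per round. Then every feasible interval $I$ satisfies*

$$
\mathrm{Reg}(I)\le12RG_fT^{3/4},
$$

$$
\mathrm{Viol}(I)\le RG_g\big(12|I|^{3/4}+18|I|\,T^{-3/16}\big)\le30RG_gT^{13/16}.
$$

The next theorem covers other oracle budgets and regret levels.

**Theorem 3.2.** *Let $\max\{b,\,T^{3/4}b^{-1/4}\}\le\rho\le T$, and run Algorithm 2 with $\eta_t=1/\rho$. Then every feasible interval $I$ satisfies*

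$$
\mathrm{Reg}(I)\le12RG_f\,\rho,\qquad \mathrm{Viol}(I)\le\frac{50RG_g\,T}{(b\rho)^{1/4}}.
$$

Both theorems hold for adaptively chosen sequences, and neither requires $[T]$ to be feasible.

The proofs rest on a one-round inequality. Let $r_t=\|y_t-x_t\|$, and define

$$
\Phi_t(u)=\Psi_u(x_t,y_t)+\frac b4r_t^4,\qquad
\varphi(\nu)=\min\Big\{\frac{b\nu^4}{1024},\frac{\nu^2}{32}\Big\},\qquad
\omega(s)=3b^{-1/3}s^{4/3}+2s^2 .
$$

**Lemma 3.3.** *For all $t$ and $u\in\mathcal K$, we have $0\le\Phi_t(u)\le1$. If also $g_t(u)\le0$, then*

$$
\eta_t\langle\nabla f_t,x_t-u\rangle+\varphi(\nu_t)+\frac b8r_t^4\ \le\ \Phi_t(u)-\Phi_{t+1}(u)+\omega(\eta_t). \tag{2}
$$

*Proof.* Algorithm 1 never increases the distance between its two points. Hence, in each of the $b$ applications in round $t$, the input points are at distance at least $r_{t+1}$. Lemma 2.1 gives

$$
\Phi_{t+1}(u)\le\Psi_u(x_t,z_t)\le1 .
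$$

Together with $\Phi_1(u)=\|u\|^2/2$, this proves the first claim.

Let $h=\eta_t\nabla f_t+\lambda_t\nabla g_t$. Projection onto $\frac12\mathcal B$ does not increase the distance to $u$ or to $x_t$, so

$$
\begin{aligned}
\Phi_{t+1}(u)&\le\tfrac12\|y_t-h-u\|^2+\tfrac12\|y_t-h-x_t\|^2\\
&=\Psi_u(x_t,y_t)-\langle h,x_t-u\rangle-2\langle h,y_t-x_t\rangle+\|h\|^2 .
\end{aligned}
$$

Rearranging,

$$
\langle h,x_t-u\rangle+\frac b8r_t^4\le\Phi_t(u)-\Phi_{t+1}(u)+\Big(2\|h\|r_t-\frac b8r_t^4\Big)+\|h\|^2. \tag{3}
$$

The expression in parentheses is largest at $r_t=(4\|h\|/b)^{1/3}$, where it equals $\frac32(4/b)^{1/3}\|h\|^{4/3}$. Since $\|h\|\le\eta_t+\lambda_t$, convexity gives

$$
\|h\|^{4/3}\le2^{1/3}(\eta_t^{4/3}+\lambda_t^{4/3}),\qquad \|h\|^2\le2\eta_t^2+2\lambda_t^2 .
$$

Thus the last two terms of (3) sum to at most $\omega(\eta_t)+\omega(\lambda_t)$. By the choice of $\lambda_t$,

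$$
\omega(\lambda_t)=\lambda_t\big(3(\lambda_t/b)^{1/3}+2\lambda_t\big)\le\lambda_t\Big(\frac{3\nu_t}8+\frac{\nu_t}8\Big)=\frac{\lambda_t\nu_t}2 .
$$

If $\nu_t>0$, then $\langle\nabla g_t,x_t-u\rangle\ge g_t(x_t)-g_t(u)\ge\nu_t$. If $\nu_t=0$, then $\lambda_t=0$. In both cases,

$$
\langle h,x_t-u\rangle\ge\eta_t\langle\nabla f_t,x_t-u\rangle+\lambda_t\nu_t .
$$

Substituting these bounds into (3) and using $\lambda_t\nu_t/2=\varphi(\nu_t)$ proves (2). $\blacksquare$

*Proof of Theorems 3.1 and 3.2.* Suppose the step size equals $\eta$ throughout a feasible interval $I$, and let $u\in\widehat{\mathcal K}_I$. Summing (2) over $I$ and using convexity of $f_t$ gives

$$
\eta\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big)+\sum_{t\in I}\varphi(\nu_t)\le1+|I|\,\omega(\eta). \tag{4}
$$

Take $\eta=1/\rho$. The assumptions on $\rho$ give $T^3\le b\rho^4\le\rho^5$, and in particular $T\le\rho^2$. Dropping the nonnegative second sum in (4) yields

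$$
\mathrm{Reg}(I)\le\rho+\frac{3T}{(b\rho)^{1/3}}+\frac{2T}\rho\le6\rho .
$$

For the violation, use (1) and $\omega(\eta)\le5\eta$ in (4) to get

$$
\sum_{t\in I}\varphi(\nu_t)\le1+\frac{6|I|}{\rho}\le\frac{7T}{\rho}. \tag{5}
$$

Every $\nu\ge0$ satisfies $\nu\le(1024\varphi(\nu)/b)^{1/4}+(32\varphi(\nu))^{1/2}$. Hölder's inequality and $b\le\rho$ therefore give

$$
\mathrm{Viol}(I)\le T\Big(\frac{7168}{b\rho}\Big)^{1/4}+T\Big(\frac{224}\rho\Big)^{1/2}\le\frac{25T}{(b\rho)^{1/4}} .
$$

Restoring the units proves Theorem 3.2.

Now let $b=1$ and $\rho=T^{3/4}$. The regret bound is the one just proved. On $I$ we have $\nu_t\le1$ by (1), so $\varphi(\nu_t)=\nu_t^4/1024$. By Hölder's inequality and (5),

$$
\mathrm{Viol}(I)\le|I|^{3/4}\big(1024+6144\,|I|\,T^{-3/4}\big)^{1/4}\le6|I|^{3/4}+9|I|\,T^{-3/16}.
$$

Restoring the units proves Theorem 3.1. $\blacksquare$

## 4 Matching Lower Bound

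We work in the oracle model used for the unconstrained lower bounds of M. Sinha (2026) and Aggarwal (2026). An *instance* consists of a set $\mathcal K$, a fixed exact LOO for it, and a fixed sequence $(f_t,g_t)_{t\in[T]}$, all satisfying the assumptions of Section 2.1.

An algorithm is given $n,T,R,G_f,G_g$. It sees the entire functions $f_t,g_t$ after playing $x_t$, and it can query the LOO in any direction. Its queries and actions are arbitrary measurable functions of its observations and a random seed.

We call an algorithm *$b$-admissible* if, on every instance with $[T]$ feasible, it almost surely plays only points of $\mathcal K$ and makes at most $bT$ calls. The calls may be distributed over the rounds in any way. Below, $C$ is a sufficiently large universal constant.

**Theorem 4.1.** *Let $b\ge1$ be an integer, $1\le\rho\le T/8$, and $n\ge C(bT)^3$. Suppose a $b$-admissible algorithm satisfies $\mathbb E\,\mathrm{Reg}(I)\le RG_f\rho$ for every interval $I$, on every instance with $[T]$ feasible. Then there is such an instance, with linear losses and constraints, on which*

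$$
\mathbb E\,\mathrm{Viol}([T])\ge\frac{RG_g\,T}{200\,(b\rho)^{1/4}} .
$$

Together with Section 3, this has three consequences.

- With $O(T)$ calls and adaptive regret $O(T^{3/4})$, the optimal violation is $\Theta(T^{13/16})$. Extra logarithmic factors in the regret or the budget do not change the exponent.
- With $O(T)$ calls, the best common adaptive bound on regret and violation is $\Theta(T^{4/5})$.
- Making both quantities $O(T^{3/4})$ on every interval takes $\Theta(T^{5/4})$ calls.

In the hard instance, the origin satisfies every constraint but earns no reward. Time is split into epochs, each of which rewards a fresh direction. To collect the reward without violation, the learner must keep ahead of the constraints along a chain of vertices, and its oracle budget does not allow this. The adaptive regret requirement forces it to collect the reward anyway.

Within one epoch, our chain is a variant of the path of M. Sinha (2026). To handle randomized queries, we combine it with two devices from first-order lower bounds: decreasing offsets (Nemirovski, 1994) and random rotations (see Carmon et al., 2020). The use of finitely many smaller sets to restrict a randomized learner's actions follows Aggarwal (2026).

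**The construction.** By rescaling, assume $R=G_f=G_g=2$. Fix positive integers $J,\ell$ such that $T'=J\ell\in[T/2,T]$. Set

$$
S=64b,\qquad L=S\ell+1,\qquad M=JL,\qquad m=\lceil\sqrt{S\ell}\,\rceil,\qquad\varepsilon=\frac1{16\sqrt m}.
$$

Note that $M\le65bT$ and $m\le9\sqrt{b\ell}$.

Draw an orthonormal family $d_1,\dots,d_J,e_1,\dots,e_M$ in $\mathbb R^n$ uniformly at random. Index $j\in[M]$ belongs to *group* $\kappa(j)=\lceil j/L\rceil$. Define $v_0=0$ and

$$
v_j=d_{\kappa(j)}-e_j+\frac1m\sum_{i<j:\ \kappa(i)=\kappa(j)}e_i,\qquad j\in[M].
$$

Then $\|v_j\|^2\le2+(L-1)/m^2\le3$. With $\varepsilon_j=\varepsilon(1-j/M)$, let

$$
\mathcal K_p=\mathrm{conv}\bigcup_{j=0}^p(v_j+\varepsilon_j\mathcal B),\qquad 0\le p\le M .
$$

Each $\mathcal K_p$ contains $0$ and lies in $2\mathcal B$.

Define an exact LOO $\mathcal O_p$ for $\mathcal K_p$ as follows. For $q\ne0$, put $\hat q=q/\|q\|$, select the least $j\in\{0,\dots,p\}$ minimizing $\langle\hat q,v_j\rangle-\varepsilon_j$, and return $v_j-\varepsilon_j\hat q$. For $q=0$, select $j=0$ and return $0$. Whenever $\mathcal O_M$ selects an index at most $p$, its answer coincides with that of $\mathcal O_p$. The hard instance uses $\mathcal K_M$ and $\mathcal O_M$.

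*Epoch* $k\in[J]$ consists of the rounds $t=(k-1)\ell+\tau$ with $\tau\in[\ell]$. For such a round, set

$$
j_t=(k-1)L+S\tau,\qquad W_t=\{i\in[M]:\ \kappa(i)=k,\ j_t-m<i\le j_t\},
$$

$$
g_t(x)=\frac1{\sqrt m}\sum_{i\in W_t}\Big\langle\frac{d_k}m-e_i,\ x\Big\rangle,
\qquad
f_t(x)=-w_k\langle d_k,x\rangle+\beta\|x\|^2 .
$$

The parameters $w_k\in[0,1]$ and $\beta\in[0,1/12]$ are deterministic and will be chosen later. For $t>T'$, set $f_t=g_t=0$. All gradients have norm at most $2$ on $2\mathcal B$. With $j_0=0$, we have $j_t-j_{t-1}\ge S$ for $t\le T'$.

Finally, let $u_k=v_{kL}$ and $E_p=\mathrm{span}\{e_i,d_{\kappa(i)}:1\le i\le p\}$, and let $\Pi_p$ be the orthogonal projection onto $E_p$.

**Lemma 4.2.** *The construction has the following properties.*

1. *The points $0,u_1,\dots,u_J$ satisfy all $T$ constraints.*
2. *If $t$ is in epoch $k$ and $x\in\mathcal K_{j_t}$, then $\sqrt m\,g_t(x)\ge\langle d_k,x\rangle-\frac1{16}$.*
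3. *If $p+1<j\le M$, then $\Pi_pv_j=\Pi_pv_{j'}$ for some $j'\in\{0,p+1\}$.*

*Proof.* For $i,j$ in group $k$,

$$
\Big\langle\frac{d_k}m-e_i,\ v_j\Big\rangle=
\begin{cases}0,&i<j,\\ 1+1/m,&i=j,\\ 1/m,&i>j.\end{cases}
$$

If $i$ is in group $k$ and $j$ is not, this inner product and $\langle d_k,v_j\rangle$ both vanish. Since $j_t<kL$ throughout epoch $k$, part 1 follows.

For part 2, let $j\le j_t$ be in group $k$. Either $j\in W_t$, or $W_t$ consists of $m$ indices larger than $j$. In both cases $\sqrt m\,g_t(v_j)\ge1=\langle d_k,v_j\rangle$. So the linear function $\sqrt m\,g_t-\langle d_k,\cdot\rangle$ is nonnegative at $v_0,\dots,v_{j_t}$. Its gradient has squared norm $(1-|W_t|/m)^2+|W_t|\le m$. It is therefore at least $-\varepsilon\sqrt m=-1/16$ on $\mathcal K_{j_t}$.

For part 3, suppose first that $\kappa(j)=\kappa(p+1)$. Then $v_j-v_{p+1}$ lies in $\mathrm{span}\{e_i:i>p\}$, which is orthogonal to $E_p$. Otherwise $j$ is in a later group, and $v_j\perp E_p$. $\blacksquare$

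Let $Z_k=\sum_{t\text{ in epoch }k}\langle d_k,x_t\rangle$. In the next lemma, expectations are over both the orthonormal family and the algorithm's seed.

**Lemma 4.3.** *Let $n\ge C(bT)^3$. If a $b$-admissible algorithm has $\mathbb EZ_k\ge\ell/2$ for all $k\in[J]$, then*

$$
\mathbb E\,\mathrm{Viol}([T])\ge\frac T{24\,(b\ell)^{1/4}} .
$$

*Proof.* **Step 1: each call advances by at most one vertex.** Consider a simulated run with a counter $p$, initially $0$.

- When the algorithm makes a query, increase $p$ by one and then answer with $\mathcal O_p$. For $p>M$, use $\mathcal O_M$.
- When it plays $x_t$, replace $p$ by $\max\{p,j_t\}$ and then reveal $f_t,g_t$.

Stop after round $T'$, or earlier if the algorithm tries to exceed $bT$ calls.

At most one query is issued at each counter value $p<M$. Let $q_p$ be that query, normalized to unit length, with $q_p=0$ if the query is absent or zero. Everything revealed while the counter is at most $p$ is determined by the seed and the vectors $\{e_i,d_{\kappa(i)}:i\le p\}$. Hence so is $q_p$.

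Conditionally on these data, for $j>p$ the vector $v_j-\Pi_pv_j$ is uniform on a sphere of radius at most $\sqrt3$ in $E_p^\perp$. This space has dimension at least $n-2M$. We use the standard cap bound (Ball, 1997): if $\theta$ is a uniform unit vector in $\mathbb R^d$ and $\|a\|\le1$, then $\Pr(|\langle a,\theta\rangle|>s)\le2e^{-ds^2/2}$.

Put $\delta=\varepsilon/(3M)$, and let $\mathcal E$ be the event that

$$
|\langle q_p,\,v_j-\Pi_pv_j\rangle|\le\delta\qquad\text{for all }0\le p<j\le M .
$$

Since $\delta^{-2}=2304\,mM^2=O((bT)^{5/2})$, a union bound gives

$$
\Pr(\mathcal E^c)\le2M^2e^{-(n-2M)\delta^2/6}\le\frac1{16}
$$

when $C$ is large enough.

Assume $\mathcal E$ holds. For $j>p+1$, take $j'$ from Lemma 4.2(3). Then

$$
\big(\langle q_p,v_j\rangle-\varepsilon_j\big)-\big(\langle q_p,v_{j'}\rangle-\varepsilon_{j'}\big)\ge-2\delta+\frac\varepsilon M>0 .
$$

So on the query issued at counter value $p$, the true oracle $\mathcal O_M$ selects an index at most $p+1$. It thus agrees with the simulated answer. By induction, the true and simulated runs coincide on $\mathcal E$ through round $T'$.

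**Step 2: the learner is rarely ahead.** Let $p_t$ be the counter value when $x_t$ is played, with $p_0=0$. Let $N_t$ be the number of calls between plays $t-1$ and $t$, where $N_1$ counts the calls before the first play. Then

$$
p_t=\max\{p_{t-1},j_{t-1}\}+N_t .
$$

Set $\sigma_t=\max\{p_t-j_t,0\}$. Using $j_t-j_{t-1}\ge S$, we get

$$
\sigma_t+S\cdot\mathbf 1\{p_t>j_t\}\le\sigma_{t-1}+N_t .
$$

Summing shows that, on $\mathcal E$, at most $bT/S\le T'/32$ rounds $t\le T'$ have $p_t>j_t$.

**Step 3: in the other rounds, $x_t\in\mathcal K_{j_t}$.** Fix the orthonormal family. Each pair $(\mathcal K_p,\mathcal O_p)$, with the same losses and constraints, is an instance on which $[T]$ is feasible, because $0\in\mathcal K_p$. There are finitely many such instances. For almost every seed, the algorithm therefore plays feasible points on all of them.

Suppose $\mathcal E$ holds and $p_t\le j_t$. Every answer received before $x_t$ had index at most $j_t$. The run on $(\mathcal K_{j_t},\mathcal O_{j_t})$ with the same seed therefore produces the same $x_t$. Hence $x_t\in\mathcal K_{j_t}$ almost surely.

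**Step 4: summing the violation.** Let $t$ be in epoch $k$. By Step 3, Lemma 4.2(2), and $\langle d_k,x_t\rangle\le2$, we have almost surely

$$
\sqrt m\,g_t^+(x_t)\ge\langle d_k,x_t\rangle-\frac1{16}-2\cdot\mathbf 1\{\mathcal E^c\}-2\cdot\mathbf 1\{\mathcal E,\ p_t>j_t\}.
$$

Summing over $t\le T'$ and taking expectations,

$$
\sqrt m\ \mathbb E\,\mathrm{Viol}([T])\ge\frac{T'}2-\frac{T'}{16}-\frac{T'}8-\frac{T'}{16}=\frac{T'}4\ge\frac T8 .
$$

The claim follows from $\sqrt m\le3(b\ell)^{1/4}$. $\blacksquare$

*Proof of Theorem 4.1.* Take $\ell=\lceil8\rho\rceil$, $J=\lfloor T/\ell\rfloor$, $w_k=1$ and $\beta=0$. Then $\ell\le\min\{9\rho,T\}$ and $T/2\le J\ell\le T$.

The point $u_k$ satisfies all constraints and has loss $-1$ in each round of epoch $k$. The regret on that epoch is thus at least $\ell-Z_k$. The regret assumption holds for every realization of the orthonormal family, so

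$$
\mathbb EZ_k\ge\ell-4\rho\ge\ell/2 .
$$

Lemma 4.3 gives

$$
\mathbb E\,\mathrm{Viol}([T])\ge\frac{T}{24(9b\rho)^{1/4}}\ge\frac{RG_g\,T}{200(b\rho)^{1/4}} .
$$

Some realization of the family attains at least this average, and it defines the required instance. $\blacksquare$

## 5 Guarantees for the Entire Sequence

In this section $[T]$ is assumed feasible, and regret is required to be small only on $[T]$. The learner may then offset later regret against earlier negative regret. Algorithm 2 can exploit this by decreasing its step size.

### 5.1 Convex losses

We run Algorithm 2 with $b=1$ in phases $i=0,1,\dots$. Phase $i$ uses the step size $\eta^{(i)}=2^{-i}T^{-3/4}$. It is *completed* in the first round in which the sum of $\varphi(\nu_t)$ over the phase reaches $18$, and the next phase starts in the following round. This schedule is a discrete counterpart of the exponential Lyapunov weights of Sinha and Vaze (2024), driven by fourth powers of the violation.

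**Theorem 5.1.** *With this schedule,*

$$
\mathrm{Reg}([T])\le12RG_fT^{3/4},\qquad \mathrm{Viol}([T])\le24RG_gT^{3/4}(1+\log_2T)^{1/4}.
$$

*Conversely, let $1\le\rho\le T/32$ and $n\ge C(bT)^3$. Suppose a $b$-admissible algorithm has $\mathbb E\,\mathrm{Reg}([T])\le RG_f\rho$ on all instances with $[T]$ feasible. Then on some such instance,*

$$
\mathbb E\,\mathrm{Viol}([T])\ge\frac{RG_g}{96}\,T^{3/4}\Big(\frac{\lfloor\log_{32}(T/\rho)\rfloor}{b}\Big)^{1/4}.
$$

Thus, with $O(T)$ calls, the factor $\log^{1/4}T$ is necessary for any regret bound $O(T^a)$ with $a<1$.

*Proof.* **Upper bound.** Fix $u\in\widehat{\mathcal K}_{[T]}$, and let $\Delta_i$ be the sum of $f_t(x_t)-f_t(u)$ over phase $i$. Since $T\omega(\eta^{(i)})\le5$, inequality (4) gives

$$
\eta^{(i)}\Delta_i+\sum_{t\text{ in phase }i}\varphi(\nu_t)\le6 .
$$

So every phase has $\Delta_i\le6/\eta^{(i)}$, and a completed phase has

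$$
\Delta_i\le-12/\eta^{(i)}=-6/\eta^{(i+1)} .
$$

If no phase is completed, the regret is at most $6T^{3/4}$. Otherwise the last completed phase cancels the unfinished one, and the regret is at most $0$.

By (1), $\Delta_i\ge-T$. A completed phase therefore has $2^i\le T^{1/4}/12$, so there are at most $1+\log_2T$ phases. Each contributes at most $19$ to $\sum_t\varphi(\nu_t)=\sum_t\nu_t^4/1024$. By Hölder's inequality,

$$
\mathrm{Viol}([T])\le T^{3/4}\big(1024\cdot19\,(1+\log_2T)\big)^{1/4}\le12\,T^{3/4}(1+\log_2T)^{1/4}.
$$

Restoring the units gives the stated bounds.

**Lower bound.** Use the construction of Section 4 with

$$
J=\lfloor\log_{32}(T/\rho)\rfloor,\qquad \ell=\lfloor T/J\rfloor,\qquad w_k=9^{k-J},\qquad\beta=0 .
$$

Fix $k$, and replace all losses after epoch $k$ by zero. This does not change $Z_1,\dots,Z_k$. On the modified instance, $u_k$ satisfies all constraints and has total loss $-w_k\ell$. Since $Z_i\le2\ell$ and $\sum_{i<k}w_i\le w_k/8$, the regret assumption gives

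$$
4\rho\ge w_k\ell-\sum_{i\le k}w_i\,\mathbb EZ_i\ge w_k\Big(\frac{3\ell}4-\mathbb EZ_k\Big).
$$

We also have $32J\,9^{J-1}\rho\le32^J\rho\le T$. Hence $4\rho/w_k\le T/(8J)\le\ell/4$, and so $\mathbb EZ_k\ge\ell/2$.

This holds for every $k$. Lemma 4.3, with $\ell\le T/J$ and $RG_g=4$, gives the stated bound on average over the orthonormal family, and hence for some realization. $\blacksquare$

### 5.2 Strongly convex losses

**Theorem 5.2.** *Suppose that, in normalized units, every $f_t$ is $\alpha$-strongly convex. Algorithm 2 with $b=1$ and $\eta_t=2/(\alpha t)$ guarantees*

$$
\mathrm{Reg}([T])=O(RG_fT^{2/3}),\qquad\mathrm{Viol}([T])=O(RG_gT^{3/4}),
$$

*with constants depending only on $\alpha$.*

*Conversely, let $\alpha\le1/3$ and $n\ge CT^3$. Any $1$-admissible algorithm with $\mathbb E\,\mathrm{Reg}([T])\le RG_fT/16$ on all such instances has $\mathbb E\,\mathrm{Viol}([T])\ge RG_gT^{3/4}/96$ on one of them.*

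*Proof.* **Upper bound.** Fix $u\in\widehat{\mathcal K}_{[T]}$. Since $r_t\le1$ and $\frac12\|y_t-u\|^2\le\|x_t-u\|^2+r_t^2$, we have $\Phi_t(u)\le\|x_t-u\|^2+2r_t^2$. Summation by parts gives

$$
\sum_{t=1}^T\frac{\Phi_t(u)-\Phi_{t+1}(u)}{\eta_t}\le\frac\alpha2\sum_{t=1}^T\Phi_t(u)\le\sum_{t=1}^T\Big(\frac\alpha2\|x_t-u\|^2+\alpha r_t^2\Big).
$$

By strong convexity,

$$
\langle\nabla f_t,x_t-u\rangle\ge f_t(x_t)-f_t(u)+\frac\alpha2\|x_t-u\|^2 .
$$

Divide (2) by $\eta_t$, sum over $t$, and apply the last two displays:

$$
\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)+\frac\alpha{2048}\sum_{t=1}^Tt\,\nu_t^4
\le\sum_{t=1}^T\Big(\alpha r_t^2-\frac{\alpha t}{16}r_t^4+3\eta_t^{1/3}+2\eta_t\Big).
$$

Since $r^2-tr^4/16\le4/t$ for all $r$, the right side is $O(T^{2/3})$. This proves the regret bound. By (1), it also gives $\sum_tt\,\nu_t^4=O(T)$. Hölder's inequality then yields

$$
\sum_{t=1}^T\nu_t\le\Big(\sum_{t=1}^Tt\,\nu_t^4\Big)^{1/4}\Big(\sum_{t=1}^Tt^{-1/3}\Big)^{3/4}=O(T^{3/4}).
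$$

**Lower bound.** Use the construction of Section 4 with $b=J=w_1=1$, $\ell=T$ and $\beta=1/12$. The losses are $\frac16$-strongly convex, which is $\frac13$ in normalized units. We have $f_t(u_1)\le-3/4$ and $f_t(x)\ge-\langle d_1,x\rangle$, so the regret is at least $3T/4-Z_1$. Its expectation is at most $RG_fT/16=T/4$. Hence $\mathbb EZ_1\ge T/2$, and Lemma 4.3 gives the claim. $\blacksquare$
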